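\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rk}{rank}

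\title{A sharp half-mantissa barrier for round-and-recombine\\
integer matrix multiplication in floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact products of integer matrices are commonly computed by encoding each
coefficient into words, multiplying the word matrices in floating-point
arithmetic, and recombining the results. A product of precision $\tau$ returns
$\tau$ bits per coefficient, yet existing methods gain only about $\tau/2$ bits
of the answer from each additional product. We prove that this loss is
unavoidable for all entrywise schemes whose exact outputs lie in a lattice coarse
enough for rounding errors to be removed. The words may be arbitrary real-valued
functions of the coefficients, and the products may be inexact. If such a scheme
uses $r$ products and handles coefficients up to $X$ and $Y$, both at least
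$2^{\tau/2}$, then
\[
  \log_2 XY\le (r+1)\bigl(\tau/2+\log_2(13(r+1))\bigr).
\]
For fixed $r$ and large $\tau$, this is attained up to an additive constant.
Hence, for fixed $\theta>1/2$ with $4\theta\notin\Z$ and large $\tau$, the least
number of products in such a scheme for $\theta\tau$-bit coefficients is exactly
$\lceil4\theta\rceil-1$, whereas counting bits gives only $2\theta$. The proof
traces the factor of two to carries and uses the geometry of numbers. For
entrywise schemes with arbitrary decoders, $\theta>1$, and inner dimension at
least $4r^2+2$, we prove the weaker asymptotic bound $r\ge3\theta$.
\end{abstract}

\noindent\textbf{Key words.} matrix multiplication, multiword decomposition,
multimodular arithmetic, floating-point arithmetic, lower bounds, geometry of
numbers

\smallskip
\noindent\textbf{AMS subject classifications.} 65Y20, 65G50, 68Q17, 11H06

\section{Introduction}\label{s:intro}

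We study the cost of computing exactly the integer matrix product
\begin{equation}\label{eq.goal}
  C=AB,\qquad 0\le A_{ij}\le X,\quad 0\le B_{ij}\le Y,
\end{equation}
when the coefficients are too large for a single floating-point product. This
problem is central to exact linear algebra~\cite{dgls18} and to the emulation of
high precision arithmetic~\cite{oui25}. It is also a standard route to products
modulo a large prime. Efficient implementations reduce \eqref{eq.goal} to $r$
floating-point matrix products of the same dimensions. For large matrices these
products dominate the cost, so the aim is to make $r$ small.

Berthomieu, Graillat, Lesnoff, and Mary~\cite{bglm26} compare two reductions of
this kind in the modular setting. Let $\tau$ be the usable precision of one
product, and let the coefficients have $\theta\tau$ bits. A balanced multiword
decomposition needs about $4\theta^2$ products. The multimodular approach, based
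on the Chinese remainder theorem (CRT), needs about $4\theta$. Both use words of
about $\tau/2$ bits, so that the product of two words is exact. However, a
coefficient of $C$ has only about $2\theta\tau$ bits, which would fit in the
output of $2\theta$ products. Is half of the mantissa necessarily wasted?

There are two reasons to suspect that it is not. First, the analogous problem for
polynomials has no such loss. Over an infinite field, the product of two
polynomials of degree less than $\theta\tau$ is determined by its Taylor
expansions to order $\tau$ at $\lceil2\theta\rceil$ points, and each expansion
costs one truncated product of precision $\tau$. Second, words need not be
integers and products need not be exact. In integer multiplication by the fast
Fourier transform, irrational weights and evaluation points give substantial
savings for modular and truncated products~\cite{crfa94,harv17}.

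In this article we show that, for the full product \eqref{eq.goal}, no entrywise
encoding avoids the loss as long as the result is obtained by rounding to a
lattice and recombining. Such schemes are \emph{separated} in the sense of
Definition~\ref{def.sep}. They include the multiword, Toom--Cook, and multimodular
schemes, as well as schemes with irrational words and inexact products. Our main
result, Theorem~\ref{thm.main}, implies that a separated scheme for
\eqref{eq.goal} with $X,Y\ge2^{\tau/2}$ satisfies
\begin{equation}\label{eq.intro}
  \log_2 XY\le (r+1)\Bigl(\frac{\tau}{2}+\log_2\bigl(13(r+1)\bigr)\Bigr).
\end{equation}
The leading term is attained for every $r$. For large $\tau$, the multimodular
approach is thus optimal in this class up to one product.

The proof rests on the \emph{carries} of an encoding $f$, that is, the vectors
\[
  f(x+1)-f(x)-f(1).
\]
They represent the integer zero, and so do their products with encoded
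coefficients. These representations of zero take up room in the output without
conveying any information. We show that they take up almost as much room as the
answer itself. To do so, we study the linear relations satisfied by two generic
carries. Either these relations reveal a large modulus, as in the multimodular
approach, or they generate an algebra of algebraic numbers, and we bound the
denominators of these numbers.

Section~\ref{s:existing} defines the model and recalls what existing techniques
achieve. Section~\ref{s:main} proves the main result. Section~\ref{s:general}
removes the lattice assumption, at the price of a weaker bound. We discuss
earlier work in Section~\ref{s:comparison} and conclude in Section~\ref{s:concl}.

\section{Existing schemes and their limitations}\label{s:existing}

Logarithms are in base $2$, and vectors are multiplied coordinatewise. A
\emph{lattice} is a discrete subgroup of a Euclidean space, not necessarily of
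full rank. We write $\Q L$ and $\R L$ for the rational and real spans of $L$, and
$LL'$ for the group generated by the products of elements of $L$ and $L'$. The
bounds $X,Y\ge2$ are integers, and $\eps=2^{-\tau}\le1$.

\subsection{Entrywise schemes}

An \emph{entrywise scheme} with $r\ge1$ products is a pair of maps
\[
  f\colon\{0,\ldots,X\}\to[-1,1]^r,\qquad g\colon\{0,\ldots,Y\}\to[-1,1]^r .
\]
We assume nothing about these maps, and the range $[-1,1]$ is only a choice of
scaling. Applying $f_i$ and $g_i$ to each coefficient gives word matrices
$f_i(A)$ and $g_i(B)$, and the scheme computes the $r$ products $f_i(A)g_i(B)$.
For a row $(x_j)$ of $A$ and a column $(y_j)$ of $B$, both of length $k$, it must
recover
\begin{equation}\label{eq.task}
  \sum_{j=1}^k x_jy_j
  \quad\text{from an approximation of}\quad
  \sum_{j=1}^k f(x_j)g(y_j)\in\R^r .
\end{equation}
We count only the products. Encoding and decoding are free.

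For bookkeeping, we set $n=r+1$ and append a coordinate of index $0$, which is
not computed: $f_0(x)=x/X$ and $g_0(y)=y/Y$. Let $\cA$ and $\cB$ be the subgroups
of $\R^n$ generated by the vectors $f(x)$ and by the vectors $g(y)$,
respectively, and let $\cP=\cA\cB$. Elements $a\in\cA$, $b\in\cB$, and $v\in\cP$
represent the integers
\[
  \sx(a)=Xa_0,\qquad \sy(b)=Yb_0,\qquad \sz(v)=XYv_0 .
\]
These three maps are additive and onto $\Z$, and $\sz(ab)=\sx(a)\sy(b)$.

\subsection{Rounding and recombination}

\begin{definition}\label{def.sep}
Let $M\ge1$. A scheme is \emph{$(\eps,M)$-separated} if every nonzero $v\in\cP$
satisfies
\[
  \max_{1\le i\le r}|v_i|\ge\eps\qquad\text{or}\qquad|\sz(v)|\ge M .
\]
\end{definition}

Thus, if the $r$ products are known with errors less than $\eps/2$, and the
answer is known to lie in an interval of length less than $M$, then the answer
and the exact values of the products are determined. The condition concerns all
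of $\cP$, and so does not depend on $k$. A \emph{separated scheme for
\eqref{eq.goal} at precision $\tau$} is one that is $(2^{-\tau},XY)$-separated.
This is a lenient choice of $M$, since the answer ranges up to $kXY$.

The usual way of decoding is to apply a linear map, round to the nearest
integers, and take an integer combination. It leads to separated schemes.

\begin{proposition}\label{prop.round}
Write $v'=(v_1,\ldots,v_r)^T$. Let $W$ be a real matrix with
$\|W\|_\infty\le1/\eps$ that is injective on the span of the vectors
$(f(x)g(y))'$. Let $\gamma$ be an integer vector and $M$ a positive integer.
Assume that, for all $x$ and $y$,
\[
  W(f(x)g(y))'\ \text{is an integer vector}
  \quad\text{and}\quad
  \gamma^TW(f(x)g(y))'\equiv xy \pmod M .
\]
Then the scheme is $(\eps,M)$-separated.
\end{proposition}

\begin{proof}
Let $v\in\cP$ be nonzero. By linearity, $Wv'$ is an integer vector and
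$\gamma^TWv'\equiv\sz(v)\pmod M$. If $v'\ne0$, then
$1\le\|Wv'\|_\infty\le\|v'\|_\infty/\eps$. Otherwise $\sz(v)$ is a nonzero
multiple of $M$.
\end{proof}

The bound on $\|W\|_\infty$ is exactly the condition for rounding to remove all
errors smaller than $\eps/2$. With a $t$-bit mantissa, an inexact output of
magnitude one can already be in error by $2^{-t}$, so the relevant range is
$\tau\le t$.

Exact schemes are a special case. Suppose that the words are integers bounded by
$\alpha_i$ and $\beta_i$ before scaling, and that $\lambda$ terms are accumulated
exactly, with $\lambda\alpha_i\beta_i\le2^t$~\cite{bglm26,dgp08}. Then we can take
$W=\operatorname{diag}(\alpha_i\beta_i)$ and $\tau=t-\log\lambda$. This covers the
multiword and multimodular schemes. Evaluation of the digit polynomials at real
points is also covered, with $W$ the interpolation matrix.

\subsection{A multimodular product with one approximate word}

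A folklore refinement of the multimodular approach obtains the leading bits of the
result from an ordinary floating-point product.

\begin{algorithm}[Multimodular product with one approximate word]\label{alg.hybrid}
The input consists of $A$, $B$, and pairwise coprime moduli $m_1,\ldots,m_{r-1}$
with product $m$.
\begin{enumerate}\itemsep0pt
\item Compute $AB\bmod m_i$ for $1\le i<r$ by exact floating-point products.
\item Deduce $R=AB\bmod m$ by the CRT.
\item Compute a floating-point approximation $\widehat C$ of $(A/X)(B/Y)$.
\item Return the matrix congruent to $R$ modulo $m$ that is nearest to
  $XY\widehat C$.
\end{enumerate}
\end{algorithm}

The result is correct whenever the error in each coefficient of $\widehat C$ is
less than $m/(2XY)$. In our model this gives the following.

\begin{proposition}\label{prop.upper}
Assume that $[2^{\tau/2-1},2^{\tau/2}]$ contains $r-1$ primes, which holds for
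fixed $r$ and large $\tau$. If
\[
  \log XY\le(r+1)\tau/2-(r-1),
\]
then there is a scheme with $r$ products that is $(2^{-\tau},M)$-separated for
every $M$.
\end{proposition}

\begin{proof}
Take these primes as moduli. Let $f_i(x)=(x\bmod m_i)/m_i$ for $1\le i<r$ and
$f_r(x)=x/X$, and define $g$ likewise. Let $v\in\cP$ be nonzero. For $1\le i<r$,
the number $m_i^2v_i$ is an integer congruent to $\sz(v)$ modulo $m_i$. If one of
these integers is nonzero, then $|v_i|\ge m_i^{-2}\ge\eps$. Otherwise $\sz(v)$ is
a nonzero multiple of $m$, so $|v_r|\ge m/(XY)$. This is at least $\eps$, because
$\log m\ge(r-1)(\tau/2-1)\ge\log XY-\tau$.
\end{proof}

In Algorithm~\ref{alg.hybrid}, one product contributes $\tau$ bits and each of the
others contributes about $\tau/2$. We now show that, to leading order, no
separated scheme does better.

\section{New lower bound}\label{s:main}

\begin{theorem}\label{thm.main}
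Let $X,Y\ge\eps^{-1/2}$ and $1\le M\le XY$. If an entrywise scheme with $r=n-1$
products is $(\eps,M)$-separated, then
\begin{equation}\label{eq.main}
  M\cdot\min(M,\eps XY)\le(162\,n^2)^n\,\eps^{-r}.
\end{equation}
In particular, if $M=XY$, then $XY\le(13\,n\,\eps^{-1/2})^n$, which is
\eqref{eq.intro}.
\end{theorem}

We fix such a scheme until the end of the proof. We may assume that
\begin{equation}\label{eq.normal}
  \max_x|f_i(x)|=\max_y|g_i(y)|=1\qquad\text{for every }i.
\end{equation}
Indeed, an identically zero product can be replaced by a copy of coordinate $0$,
and the other coordinates can be scaled up. Both operations preserve separation.
We set
\[
  \eta=\min\Bigl(\eps,\frac{M}{XY}\Bigr),\qquad \rho=3\sqrt n,\qquad
  \Gamma=18r\ge\rho,
\]
and we let $T$ be the linear map that multiplies coordinate $0$ by
$\eps/\eta\ge1$ and fixes the others. Separation implies that
\begin{equation}\label{eq.minnorm}
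  \|v\|_\infty\ge\eta\quad\text{and}\quad\|Tv\|_\infty\ge\eps
  \qquad\text{for all nonzero }v\in\cP .
\end{equation}
Let $\cA_0$, $\cB_0$, and $\cP_0$ be the kernels of $\sx$, $\sy$, and $\sz$. The
proof compares a lower and an upper bound on the covolume of $\cP_0$, the lattice
of outputs that represent zero.

\subsection{Carries and volumes}

We write $\vol L$ for the covolume of a lattice $L$ in $\R L$, with
$\vol\{0\}=1$. We begin with some standard facts.

\begin{lemma}\label{lem.vol}
Let $L\subset\R^N$ be a lattice.
\begin{enumerate}\itemsep0pt
\item[(i)] If $L'\subset L$ has finite index, then $\vol L'=[L:L']\vol L$.
\item[(ii)] If $L$ is generated by a subgroup $L'$ and by vectors of Euclidean
  norm at most $K$, then $\vol L\le K^{\rk L-\rk L'}\vol L'$.
\item[(iii)] If $\Phi$ is linear, $\|\Phi\|_2\le K$, and $\Phi(L)$ is a lattice,
  then
  \[
    \vol\Phi(L)\cdot\vol(L\cap\ker\Phi)\le K^{\rk\Phi(L)}\vol L .
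  \]
\item[(iv)] If $\|v\|_\infty\ge\mu$ for all nonzero $v\in L$, then
  $\vol L\ge\mu^{\rk L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the index formula. For (ii), extend a basis of $L'$ to a basis of
$\R L$ with some of the given vectors, and use Hadamard's inequality and (i).

In (iii), since $\Phi(L)$ is a lattice, $L\cap\ker\Phi$ spans
$\R L\cap\ker\Phi$. The projection of $L$ orthogonally to this space has covolume
$\vol L/\vol(L\cap\ker\Phi)$, and $\Phi$ maps it bijectively onto $\Phi(L)$.

For (iv), Vaaler's theorem~\cite{vaal79} states that every section of
$[-\frac12,\frac12]^N$ by a linear subspace has volume at least $1$. Hence
$(-\mu,\mu)^N\cap\R L$ has volume at least $(2\mu)^{\rk L}$. It contains no
nonzero point of $L$, so Minkowski's convex body theorem gives the claim.
\end{proof}

We define the \emph{carries} of the scheme as
\[
  c^{(x)}=f(x+1)-f(x)-f(1),\qquad d^{(y)}=g(y+1)-g(y)-g(1),
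\]
for $0\le x<X$ and $0\le y<Y$. We call a vector of $\R^n$ \emph{short} if its
coordinates are at most $3$ in absolute value. Its Euclidean norm is then at most
$\rho$.

\begin{lemma}\label{lem.carries}
The groups $\cA$, $\cB$, and $\cP$ are lattices. Moreover:
\begin{enumerate}\itemsep0pt
\item[(i)] $\cA_0$ is generated by the $c^{(x)}$, $\cB_0$ by the $d^{(y)}$, and
  $\cP_0$ by the vectors $c^{(x)}g(y)$ and $f(x)d^{(y)}$. All of these are short.
\item[(ii)] $\vol\cA\le\rho^n/X$ and $\vol\cB\le\rho^n/Y$.
\item[(iii)] If $\cA_0$ vanishes at coordinate $i$, then $a_i=\pm\sx(a)/X$ for all
  $a\in\cA$, with a sign depending only on $i$. The analogous statement holds for
  $\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
The group $\cP$ is discrete by \eqref{eq.minnorm}. By \eqref{eq.normal}, some
$b\in\cB$ has no zero coordinate. Since $b\cA\subset\cP$, the group $\cA$ is
discrete, and so is $\cB$ by symmetry.

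We have $c^{(0)}=-f(0)$. By induction, $f(x)\equiv xf(1)$ modulo the group
generated by the $c^{(x)}$. Hence $a\equiv\sx(a)f(1)$ for all $a\in\cA$, which
proves (i) for $\cA_0$. The same argument applies to $\cB_0$. It follows that
$v\equiv\sz(v)f(1)g(1)$ modulo $\cA_0\cB+\cA\cB_0$ for all $v\in\cP$, which proves
(i) for $\cP_0$.

The group $\cA_0+\Z f(X)$ has index $X$ in $\cA$ and is generated by short
vectors, so (ii) follows from Lemma~\ref{lem.vol}(i) and (ii). In (iii), we have
$a_i=\sx(a)f_i(1)$, and \eqref{eq.normal} gives $|f_i(1)|=1/X$.
\end{proof}

The lower bound on $\vol\cP_0$ expresses that the output must have room for $M$
distinct answers.

\begin{lemma}\label{lem.lower}
We have $\vol\cP_0\ge M\eps^r/\sqrt n$.
\end{lemma}

\begin{proof}
If $\rk\cP=n$, then $\cP_0$ spans the hyperplane $v_0=0$, so
$\vol\cP=\vol\cP_0/(XY)$. Minkowski's theorem, applied to the open box excluded by
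Definition~\ref{def.sep}, gives $\vol\cP\ge\eps^rM/(XY)$.

If $\rk\cP\le r$, then $\vol T\cP\ge\eps^r$ by \eqref{eq.minnorm} and
Lemma~\ref{lem.vol}(iv). The subgroup $\cP_0+\Z\,T(f(X)g(Y))$ has index $XY$ in
$T\cP$. Therefore
\[
  \eps^r\le\vol T\cP\le\frac{\sqrt n\,\eps}{\eta XY}\vol\cP_0 .
\]
We conclude by noting that $\eta XY/\eps=\min(XY,M/\eps)\ge M$.
\end{proof}

The main work is to show that $\cP_0$ is nevertheless dense.

\begin{proposition}\label{prop.dense}
We have $\vol\cP_0\le\Gamma^r\rho^{2n}/(\eta XY)$.
\end{proposition}

Together with Lemma~\ref{lem.lower}, this proposition gives
\[
  M\cdot\eta XY\le\sqrt n\,(18r)^r(9n)^n\eps^{-r}\le(162\,n^2)^n\eps^{-r},
\]
which is \eqref{eq.main}. The last assertion of Theorem~\ref{thm.main} follows
from $162<13^2$. The next three subsections prove Proposition~\ref{prop.dense}.

\subsection{Relations between two generic carries}\label{ss:relations}

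For $c\in\R\cA_0$ and $d\in\R\cB_0$, consider the linear map
\[
  \psi_{c,d}\colon\R^n\oplus\R^n\to\R^n,\qquad (a,b)\mapsto cb-ad .
\]
Its rank is at most $r$, since coordinate $0$ of the image vanishes. We choose
$c$ and $d$ small but generic. Part (ii) below uses an argument that goes back to
Flanders~\cite{flan62}.

\begin{lemma}\label{lem.generic}
There exist $c\in\cA_0$ and $d\in\cB_0$ with
$\|c\|_\infty+\|d\|_\infty\le\Gamma$ and the following properties.
\begin{enumerate}\itemsep0pt
\item[(i)] If $c_i=0$, then $\cA_0$ vanishes at coordinate $i$. If $d_i=0$, then
  $\cB_0$ does.
\item[(ii)] Let $E$ be one of $\cA\oplus\cB$, $\cA_0\oplus\cB$, $\cA\oplus\cB_0$,
  and $\cA_0\oplus\cB_0$. If $w\in E$ and $\psi_{c,d}(w)=0$, then
  $\psi_{c',d'}(w)\in\Q\,\psi_{c,d}(E)$ for all $c'\in\cA_0$ and $d'\in\cB_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose bases of $\R\cA_0$ and $\R\cB_0$ consisting of carries, and let $\xi$ be
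the vector of coordinates of $(c,d)$ in these bases. For each $E$, consider the
largest rank of $\psi_{c,d}$ on $\R E$ as $\xi$ varies, and choose a minor of that
size that is a nonzero polynomial in $\xi$. Multiply these four minors by all the
linear forms $c_i$ and $d_i$ that are not identically zero. The result is a
nonzero polynomial $\Pi$ of degree at most $6r$.

Let $\xi^\nu$ be a monomial of $\Pi$ of largest total degree. The iterated forward
difference of $\Pi$ of multi-order $\nu$ is a nonzero constant. Hence
$\Pi(\xi)\ne0$ for some integer vector with $0\le\xi\le\nu$. For this choice, (i)
holds, the four ranks are maximal, and
$\|c\|_\infty+\|d\|_\infty\le3\cdot6r=\Gamma$.

For (ii), write $\psi=\psi_{c,d}$ and $\psi'=\psi_{c',d'}$, and choose
$w_1,\ldots,w_q\in E$ whose images form a basis of $\R\psi(E)$. Suppose that
$\psi'(w)\notin\R\psi(E)$. For small $s\ne0$, the vectors $(\psi+s\psi')(w_j)$ and
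$(\psi+s\psi')(w/s)=\psi'(w)$ are then independent, which contradicts maximality.
Thus $\psi'(w)\in\cP\cap\R\psi(E)$. This set is contained in $\Q\psi(E)$ because
$\cP$ is a lattice containing $\psi(E)$.
\end{proof}

We fix such a pair, write $\psi=\psi_{c,d}$, and define
\begin{align*}
  \cS&=\psi(\cA\oplus\cB),&
  \cK&=(\cA\oplus\cB)\cap\ker\psi,\\
  \cS_0&=\psi(\cA_0\oplus\cB_0),&
  \cK_0&=(\cA_0\oplus\cB_0)\cap\ker\psi .
\end{align*}
We also set $\overline\cS=\cP\cap\R\cS$ and $q=\rk\cS$, so that
$\cS_0\subset\cS\subset\overline\cS\subset\cP_0$. Lemmas~\ref{lem.vol}(ii)
and~\ref{lem.carries}(i) give
\begin{equation}\label{eq.extend}
  \vol\cP_0\le\rho^{r-q}\vol\overline\cS\le\rho^{r-q}\vol\cS .
\end{equation}
The elements of $\cK$ are the relations $cb=ad$. The integers that they represent
form the group
\[
  \Theta=\{(\sx(a),\sy(b)):(a,b)\in\cK\}\subset\Z^2 .
\]
The map $\psi(a,b)\mapsto(\sx(a),\sy(b))$ induces an isomorphism
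\begin{equation}\label{eq.quotient}
  \cS/\cS_0\cong\Z^2/\Theta .
\end{equation}

Let $I=\{i:(c_i,d_i)\ne(0,0)\}$. For $w=(a,b)\in\cK$ and $i\in I$, the pair
$(a_i,b_i)$ is a multiple of $(c_i,d_i)$. We define the \emph{ratio}
$h=h(w)\in\R^n$ by
\[
  (a_i,b_i)=h_i\,(c_i,d_i)\quad\text{for }i\in I,\qquad
  h_i=0\quad\text{for }i\notin I .
\]
It depends additively on $w$. Given also $w'=(a',b')\in\cA\oplus\cB$, consider the
vector $v=ab'-a'b\in\cP$. It represents
$\sz(v)=\sx(a)\sy(b')-\sx(a')\sy(b)$. By the definition of $h$, and by
Lemmas~\ref{lem.generic}(i) and~\ref{lem.carries}(iii),
\begin{equation}\label{eq.wedge}
  v_i=h_i\,\psi(w')_i\quad\text{for }i\in I,\qquad
  |v_i|=\frac{|\sz(v)|}{XY}\quad\text{for }i\notin I .
\end{equation}
In particular,
\begin{equation}\label{eq.integral}
  h(w)\,\psi(w')=ab'-a'b\in\cP
  \qquad\text{whenever }\sx(a)\sy(b')=\sx(a')\sy(b).
\end{equation}
For $w'=(c',d')\in\cA_0\oplus\cB_0$, this reads
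$h(w)\psi(w')=-\psi_{c',d'}(w)$. So Lemma~\ref{lem.generic}(ii) gives, for each of
the four groups $E$,
\begin{equation}\label{eq.stable}
  h(w)\,\cS_0\subset\Q\,\psi(E)\qquad\text{for all }w\in\cK\cap E .
\end{equation}

We now distinguish cases according to the rank of $\Theta$. Rank two is typical of
multimodular schemes, and the index of $\Theta$ then plays the role of the
modulus.

\begin{lemma}\label{lem.easy}
Proposition~\ref{prop.dense} holds if $\Theta$ has rank $0$ or $2$.
\end{lemma}

\begin{proof}
The group $\cS_0$ is generated by the vectors $c\,d^{(y)}$ and $c^{(x)}d$, whose
norm is at most $\Gamma\rho$.

Suppose that $\rk\Theta=2$, and choose $w,w'\in\cK$ that map to a basis of
$\Theta$. The vector $v$ of \eqref{eq.wedge} vanishes on $I$, and
$|\sz(v)|=[\Z^2:\Theta]\ne0$. By \eqref{eq.minnorm}, this index is at least
$\eta XY$. By \eqref{eq.quotient}, so is $[\cS:\cS_0]$.

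Suppose that $\Theta=\{0\}$. By \eqref{eq.quotient}, the group
$\cS_0+\Z\,f(X)d+\Z\,c\,g(Y)$ has index $XY\ge\eta XY$ in $\cS$.

In both cases, $\cS$ has a subgroup of finite index at least $\eta XY$ generated
by vectors of norm at most $\Gamma\rho$. Hence
$\vol\cS\le(\Gamma\rho)^q/(\eta XY)$, and \eqref{eq.extend} concludes.
\end{proof}

\subsection{An algebra of ratios}\label{ss:algebra}

From now on $\Theta$ has rank one. By \eqref{eq.quotient}, if $\psi(a',b')$
belongs to $\Q\cS_0$, then $(\sx(a'),\sy(b'))$ lies on the line $\Q\Theta$. Thus
\eqref{eq.integral} gives
\begin{equation}\label{eq.integral2}
  h(w)\,(\cS\cap\Q\cS_0)\subset\cP\qquad\text{for all }w\in\cK .
\end{equation}

By Lemma~\ref{lem.vol}(iii), the lattice $\cS$ is dense unless $\cK$ is. We
therefore need a lower bound on $\vol\cK$. The idea is that ratios which preserve
a lattice are algebraic integers, and a lattice of algebraic integers cannot be
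dense. The next lemma is a quantitative version, in which the lattice is only
preserved up to finite index.

\begin{lemma}\label{lem.algebraic}
Let $J$ be a finite nonempty set. Let $L\subset\overline L$ be lattices in $\R^J$,
with finite index $\iota=[\overline L:L]$, such that some $u\in L$ has no zero
coordinate. Let $G\subset\R^J$ be an additive group with $GL\subset\overline L$.
Partition $J$ into classes $J_1,\ldots,J_e$, two coordinates being in the same
class if they agree on $G$. Let $\sigma_j(h)$ be the value of $h\in G$ on $J_j$.
Then:
\begin{enumerate}\itemsep0pt
\item[(i)] multiplication by the indicator vector $\one_{J_j}$ preserves $\R L$;
\item[(ii)] $G$ is a lattice, and if $h^{(1)},\ldots,h^{(m)}$ is a basis of $G$,
  then some $m\times m$ minor of the matrix $(\sigma_j(h^{(l)}))_{j,l}$ has
  absolute value at least $1/\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
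The group $G$ is a lattice because $Gu\subset\overline L$. Let $F\subset\R^J$ be
the unital $\Q$-algebra generated by $G$. It preserves $U=\Q L$, and $h\mapsto hu$
embeds it in $U$. Hence $F$ has finite dimension, and elements of $F$ that are
independent over $\Q$ are independent over $\R$.

The real algebra $\R F$ separates the classes, so it consists of all vectors that
are constant on each class. This proves (i) and shows that $\dim_\Q F=e$. The maps
$\sigma_j$ extend to $e$ distinct homomorphisms from $F$ to the field
$\Qbar\subset\mathbb{C}$ of algebraic numbers. An algebra of dimension $e$ has no
others. Consequently $F\otimes_\Q\Qbar\cong\Qbar^e$, and the automorphisms of
$\Qbar$ permute the $\sigma_j$. The matrix in (ii) has rank $m$, and these
automorphisms permute its $m\times m$ minors up to sign.

We claim that $\iota D$ is an algebraic integer for each such minor $D$. This
implies (ii), because a nonzero algebraic integer has a conjugate of modulus at
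least $1$.

Let $|\cdot|_p$ be any extension to $\Qbar$ of a $p$-adic absolute value, and let
$R$ be its valuation ring. It suffices to show that $|\iota D|_p\le1$. The module
$U\otimes_\Q\Qbar$ contains a copy of $F\otimes_\Q\Qbar$. So for each $j$ it has a
nonzero linear form $\phi_j$ with
\[
  \phi_j(hv)=\sigma_j(h)\,\phi_j(v)\qquad\text{for all }h\in F .
\]
We scale $\phi_j$ so that the maximum of $|\phi_j|_p$ on a basis of $L$ is $1$.
The residue field of $R$ is infinite, so the reductions of the $\phi_j$ are all
nonzero at some common point. In other words, some $v\in L\otimes R$ satisfies
$|\phi_j(v)|_p=1$ for all $j$. If $D$ uses the set of rows $\Sigma$, then
\[
  |D|_p=\bigl|\det\bigl(\phi_j(h^{(l)}v)\bigr)_{j\in\Sigma,\,l\le m}\bigr|_p,
  \qquad h^{(l)}v\in\overline L\otimes R .
\]
Choose a basis $(u_i)$ of $\overline L$ and positive integers $n_i$ such that
$(n_iu_i)$ is a basis of $L$. Then $\prod_in_i=\iota$ and
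$|\phi_j(u_i)|_p\le|n_i|_p^{-1}$. By the Cauchy--Binet formula, the determinant
above is an $R$-linear combination of minors of $(\phi_j(u_i))_{j,i}$. Each of
these has absolute value at most $\prod_i|n_i|_p^{-1}=|\iota|_p^{-1}$, which
proves the claim.
\end{proof}

In the application, the index $\iota$ may be very large and the coordinates of $c$
and $d$ may be very small. Either effect can make $\cK$ dense. However, each makes
$\overline\cS$ denser by at least the same factor, so both cancel.

\begin{lemma}\label{lem.cancel}
Let $J$ be a set of coordinates on which $cd$ has no zero. Let $U\subset\Q\cS_0$
be a $\Q$-subspace supported on $J$ such that $\one_Jcd\in U$ and $h(w)U\subset U$
for all $w\in\cK$. Let $\cK'$ be the group of $w\in\cK$ whose ratio vanishes on
$J$. Then
\[
  \vol\overline\cS\le\frac{\Gamma^q\rho^{2n}}{XY\,\vol\cK'} .
\]
\end{lemma}

\begin{proof}
If $J$ is empty, then $\cK'=\cK$ and the claim follows from
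Lemmas~\ref{lem.vol}(iii) and~\ref{lem.carries}(ii). Otherwise, let $L=\cS\cap U$
and $\overline L=\cP\cap U$, and let $G$ be the group of restrictions to $J$ of
the ratios $h(w)$. By \eqref{eq.integral2}, we have $GL\subset\overline L$. Also,
$L$ contains a nonzero multiple of $\one_Jcd$. So Lemma~\ref{lem.algebraic}
applies, and we use its notation. Since $\overline L/L$ embeds in
$\overline\cS/\cS$,
\begin{equation}\label{eq.c1}
  \vol\overline\cS\le\iota^{-1}\vol\cS .
\end{equation}

For $i\in I$, put $\omega_i=(c_i^2+d_i^2)^{1/2}/\Gamma\in(0,1]$, and let
\[
  \Omega=\prod_{j=1}^e\,\max_{i\in J_j}\omega_i .
\]
Let $\pi$ restrict both components of a pair $(a,b)$ to $J$. Then
$\cK\cap\ker\pi=\cK'$, and $\pi(\cK)$ is isometric to $G$ with the quadratic form
\[
  h\mapsto\sum_{j=1}^e\sigma_j(h)^2\,\Gamma^2\sum_{i\in J_j}\omega_i^2 .
\]
The weight of class $j$ is at least $\max_{i\in J_j}\omega_i^2$, a number that is
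at most $1$. The Cauchy--Binet formula and Lemma~\ref{lem.algebraic}(ii) therefore
give $\vol\pi(\cK)\ge\Omega/\iota$. By Lemma~\ref{lem.vol}(iii),
\begin{equation}\label{eq.c2}
  \vol\cK\ge\iota^{-1}\,\Omega\,\vol\cK' .
\end{equation}

Finally, let $\Delta=\operatorname{diag}(\omega_i)$ act on $\R^I$, which contains
the image of $\psi$. The map $\Delta^{-1}\psi$ has norm $\Gamma$, so
Lemma~\ref{lem.vol}(iii) gives
\[
  \vol(\Delta^{-1}\cS)\le\Gamma^q\,\vol\cA\,\vol\cB/\vol\cK .
\]
By Lemma~\ref{lem.algebraic}(i), the span of $\Delta^{-1}\cS$ contains the $e$
nonzero vectors $\Delta^{-1}(\one_{J_j}cd)$. Their supports are disjoint, so
$\Delta$ multiplies volumes on their span by at most $\Omega$. Since $\Delta$ is a
contraction, it multiplies volumes by at most $\Omega$ on any larger subspace as
well. Hence
\begin{equation}\label{eq.c3}
  \vol\cS\le\Omega\,\Gamma^q\,\vol\cA\,\vol\cB/\vol\cK .
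\end{equation}
The claim follows from \eqref{eq.c1}--\eqref{eq.c3} and
Lemma~\ref{lem.carries}(ii).
\end{proof}

\subsection{End of the proof}

Write $\Theta=\Z\,(x^*,y^*)$, and choose $w^*=(a^*,b^*)\in\cK$ that maps to this
generator. It remains to find $J$ and $U$ for which $\cK'$ is not too dense. We
first observe that
\begin{equation}\label{eq.onesided}
  x^*\ne0\ \Longrightarrow\ c_i\ne0\text{ for all }i\in I,\qquad
  y^*\ne0\ \Longrightarrow\ d_i\ne0\text{ for all }i\in I .
\end{equation}
Indeed, if $i\in I$ and $c_i=0$, then $a_i^*=0$ by the definition of the ratio,
while $a_i^*=\pm x^*/X$ by Lemmas~\ref{lem.generic}(i)
and~\ref{lem.carries}(iii). The second implication is symmetric.

\begin{lemma}\label{lem.caseA}
Proposition~\ref{prop.dense} holds if $x^*y^*\ne0$.
\end{lemma}

\begin{proof}
The set $I$ is nonempty, since otherwise $\Theta=\Z^2$. By \eqref{eq.onesided},
the vector $cd\in\cS_0$ has no zero on $I$. Let $O\subset\R^I$ be the $\Q$-algebra
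generated by the ratios of the elements of $\cK_0$. It contains the unit $\one_I$,
which is the ratio of $(c,d)$. By \eqref{eq.stable} with $E=\cA_0\oplus\cB_0$, the
algebra $O$ preserves $\Q\cS_0$. As $O\,cd\subset\Q\cS_0$, it has finite
dimension. Having no nonzero nilpotent element, it is a product of fields.

Since $x^*y^*\ne0$, the point $(0,y^*)$ is not on the line $\Q\Theta$. Moreover,
$\psi(0,b^*)=cb^*=h(w^*)cd$. Thus \eqref{eq.quotient} gives
\[
  \Q\cS=\Q\cS_0\oplus\Q\,h(w^*)cd .
\]
By \eqref{eq.stable} with $E=\cA\oplus\cB$, we have
\[
  O\,h(w^*)cd\subset h(w^*)\,\Q\cS_0\subset\Q\cS .
\]
So $O$ preserves $\Q\cS$. It acts on the line $\Q\cS/\Q\cS_0$ through a
homomorphism $O\to\Q$. The kernel of this homomorphism is generated by an
idempotent, which is of the form $\one_J$ with $J\subset I$. We then have
\[
  \one_J\,\Q\cS\subset\Q\cS_0,\qquad
  \one_{I\setminus J}\,O=\Q\,\one_{I\setminus J}.
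\]

Let $U=\one_J\Q\cS$. This is the set of all vectors of $\Q\cS$ supported on $J$.
For $w\in\cK$, the space $h(w)U$ is supported on $J$, and it lies in
$h(w)\Q\cS_0\subset\Q\cS$. Hence $h(w)U\subset U$, and Lemma~\ref{lem.cancel}
applies.

An element of $\cK_0$ vanishes outside $I$, so it is determined by its ratio. If
it also belongs to $\cK'$, its ratio lies in $\Q\,\one_{I\setminus J}$. Since
$\cK/\cK_0\cong\Theta$, it follows that $\rk\cK'\le2$.

Let $w=(a,b)\in\cK'$ be nonzero. If $w\notin\cK_0$, then $\sz(ab)\ne0$. If
$w\in\cK_0$, then $ab=h(w)^2cd\ne0$. In both cases \eqref{eq.minnorm} gives
$\|w\|_\infty^2\ge\|ab\|_\infty\ge\eta$. By Lemma~\ref{lem.vol}(iv), we obtain
$\vol\cK'\ge\eta$. Lemma~\ref{lem.cancel}, inequality \eqref{eq.extend}, and
$\rho\le\Gamma$ now give the result.
\end{proof}

The last case includes schemes in which some words of $A$ are the undivided
coefficients, as in the $(1,v)$-products of~\cite{bglm26}. It is the only place
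where we use $X,Y\ge\eps^{-1/2}$.

\begin{lemma}\label{lem.caseB}
Proposition~\ref{prop.dense} holds if $x^*y^*=0$.
\end{lemma}

\begin{proof}
By symmetry we may assume that $x^*=0$ and $y^*\ne0$, so that
$\cK\subset\cA_0\oplus\cB$. We have $cb^*=a^*d\in\cS_0$ and
$\Q\cB=\Q\cB_0+\Q b^*$. Hence $\Q\,\psi(\cA_0\oplus\cB)=\Q\cS_0$, and
\eqref{eq.stable} shows that every ratio preserves $U=\Q\cS_0$. By
Lemma~\ref{lem.generic}(i), this space is supported on $J=\{i:c_id_i\ne0\}$, and
it contains $cd$. So Lemma~\ref{lem.cancel} applies.

Let $J'=I\setminus J$. By \eqref{eq.onesided}, we have $d_i\ne0$ on $J'$ and
$c_i=0$ outside $J$. Lemma~\ref{lem.carries}(iii) therefore gives
\begin{equation}\label{eq.linear}
  a_i=\sx(a)f_i(1),\qquad |f_i(1)|=1/X
  \qquad\text{for all }a\in\cA\text{ and }i\notin J .
\end{equation}
Let $s$ be the dimension of the restriction of $\R\cB_0$ to $J'$, and let
$s'=\max(s-1,0)$.

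We first bound $\vol\cK'$. If $(a,b)\in\cK'$, then $a$ and $b$ vanish on $J$.
Since $\sx(a)=0$, equation \eqref{eq.linear} gives $a=0$. Thus
$\cK'=\{0\}\oplus\cB'$ for a subgroup $\cB'\subset\cB$ that vanishes on $J$. The
group $\cB'\cap\cB_0$ is supported on $J'$, so $\rk\cB'\le s+1\le s'+2$. For
nonzero $b\in\cB'$, the coordinates of $f(1)b\in\cP$ have absolute values
$|b_i|/X$. By \eqref{eq.minnorm}, we get $\|Tb\|_\infty\ge\eps X\ge\eps^{1/2}$.
The map $T$ multiplies volumes of any dimension by at most $\eps/\eta$, so
Lemma~\ref{lem.vol}(iv) gives
\begin{equation}\label{eq.b1}
  \vol\cK'\ge\frac\eta\eps\,\eps^{(s'+2)/2}=\eta\,\eps^{s'/2}\ge\eta\,X^{-s'} .
\end{equation}

We recover the factor $X^{s'}$ by improving \eqref{eq.extend}. Let
$\cS^+=\overline\cS+\cA_0\cB$. By \eqref{eq.linear}, the restriction of $\R\cS^+$
to $J'$ is spanned by that of $f(1)d$. Choose carries
$d^{(y_1)},\ldots,d^{(y_{s'})}$ whose restrictions to $J'$ are independent modulo
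that of $d$. The vectors $f(1)d^{(y_j)}$ are then independent modulo $\R\cS^+$.
Define
\[
  L_1=\cS^++\sum_j\Z\,f(X)d^{(y_j)},\qquad
  L_2=\cS^++\sum_j\Z\,f(1)d^{(y_j)} .
\]
Since $f(X)-Xf(1)\in\cA_0$, the group $L_1$ has index $X^{s'}$ in $L_2$. Moreover,
$L_1$ is generated by $\overline\cS$ and short vectors, and $\cP_0$ is generated
by $L_2$ and short vectors. Lemma~\ref{lem.vol}(i) and (ii) give
\[
  \vol\cP_0\le\rho^{r-q}X^{-s'}\vol\overline\cS .
\]
We conclude with Lemma~\ref{lem.cancel}, inequality \eqref{eq.b1}, and
$\rho\le\Gamma$.
\end{proof}

Lemmas~\ref{lem.easy}, \ref{lem.caseA}, and~\ref{lem.caseB} cover all cases. This
completes the proofs of Proposition~\ref{prop.dense} and
Theorem~\ref{thm.main}.

\subsection{Discussion on the cost of the algorithms}\label{ss:cost}

The upper and lower bounds are close enough to determine the optimal number of
products.

\begin{corollary}\label{cor.exact}
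Fix $\theta>1/2$, and let $X=Y=2^{\lceil\theta\tau\rceil}$. For all sufficiently
large $\tau$, the least number of products of a separated scheme for
\eqref{eq.goal} at precision $\tau$ is $\lceil4\theta\rceil-1$ if
$4\theta\notin\Z$. It is $4\theta-1$ or $4\theta$ if $4\theta\in\Z$.
\end{corollary}

\begin{proof}
We have $\log XY=2\theta\tau+O(1)$. For large $\tau$, inequality \eqref{eq.intro}
excludes each of the finitely many $r$ with $r+1<4\theta$.
Proposition~\ref{prop.upper} provides a scheme for the least $r$ with
$r+1>4\theta$.
\end{proof}

Several comments are in order.
\begin{itemize}
\item Consider coefficients between half and the full mantissa, the range studied
  in~\cite{bglm26}. Among separated schemes, and for large $\tau$, the integer
  product costs exactly two products for $1/2<\theta<3/4$ and exactly three for
  $3/4<\theta<1$.
\item The assumption $X,Y\ge2^{\tau/2}$ cannot be dropped. If $X=2$, splitting
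  only $B$ into words of $\tau-1$ bits gives almost $\tau$ bits per product.
\item The theorem does not say that products modulo a prime $p$ need
  $4\log p/\tau-1$ calls. That bound applies to separated schemes that pass
  through the integer product. For a scheme that only recombines modulo
  $p\ge2^{\tau+2}$, we take $X=Y=p-1$ and $M=p$, and \eqref{eq.main} gives
  $2\log p\le r\tau+n\log(162\,n^2)$.
\item The logarithmic term matters in double precision. For $\tau=53$ and
  $X=Y=2^{1024}$, counting bits gives $r\ge39$, Theorem~\ref{thm.main} gives
  $r\ge56$, and Proposition~\ref{prop.upper} gives a scheme with $r=80$.
\end{itemize}

Table~\ref{tab.summary} collects the counts, together with the bound of the next
section.

\begin{table}[ht]
\centering
\caption{Number of products for coefficients of $\theta\tau$ bits as
$\tau\to\infty$, ignoring rounding to integers.}\label{tab.summary}
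\smallskip
\begin{tabular}{lll}
\toprule
Algorithms & Balanced multiword & $4\theta^2$\\
 & Multimodular & $4\theta$\\
 & Toom--Cook, Algorithm~\ref{alg.hybrid} & $4\theta-1$\\
\midrule
Lower bounds & Counting bits & $2\theta$\\
 & Arbitrary decoders, $\theta>1$, $k\ge4r^2+2$ (Theorem~\ref{thm.general})
 & $3\theta$\\
 & Separated schemes, $\theta\ge1/2$ (Theorem~\ref{thm.main}) & $4\theta-1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Schemes with arbitrary decoders}\label{s:general}

A scheme might recover the answer without being able to recover the exact
products, or it might work only for one inner dimension. It then need not be
separated. We do not obtain the sharp constant for such schemes, but carries still
rule out the counting bound.

In this section we drop coordinate $0$. We say that a scheme \emph{tolerates an
error $\delta$ at inner dimension $k$} if some function $\R^r\to\Z$ solves
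\eqref{eq.task} for all inputs and all approximations with error at most $\delta$
in each coordinate.

\begin{theorem}\label{thm.general}
Suppose that an entrywise scheme with $r$ products tolerates an error
$\delta\in(0,1]$ at some inner dimension $k\ge4r^2+2$, and that $X\ge4/\delta$.
Then
\[
  XY^2\le(25\,r^2/\delta)^r .
\]
\end{theorem}

\begin{proof}
Call $\sum_j\pm f(x_j)g(y_j)$ a \emph{balanced sum} if it has as many plus as
minus signs, and at most $k$ of each. Its \emph{value} is $\sum_j\pm x_jy_j$. A
balanced sum of maximum norm at most $2\delta$ has value zero. To see this, pad
its positive and negative parts to length $k$ with identical terms. The midpoint
of the two resulting vectors is an admissible approximation of both.

Let $u=f(1)-f(0)$ and $e^{(x)}=f(x+1)-f(x)-u$ for $0\le x<X$. For each $i$, let
$\kappa_i=\max_x|e_i^{(x)}|$, attained at $x=x(i)$. Summing over $x$ gives
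$f(X)-f(0)=Xu+\sum_xe^{(x)}$, whence
\begin{equation}\label{eq.step}
  |u_i|\le2/X+\kappa_i .
\end{equation}
Let $c=\sum_{i=1}^r\xi_ie^{(x(i))}$, with the $\xi_i$ independent and uniform in
$\{0,\ldots,r\}$. Once the other coefficients are fixed, at most one value of
$\xi_i$ gives $|c_i|<\kappa_i/2$. The probability that this happens for some $i$
is at most $r/(r+1)$. We can therefore fix $c$ with $|c_i|\ge\kappa_i/2$ for all
$i$.

Consider the $XY^2$ vectors
\[
  v(x,y,y')=f(x)g(Y)+f(1)g(y)+c\,g(y'),\qquad 0\le x<X,\quad 0\le y,y'<Y .
\]
Their coordinates are at most $4r^2+2$ in absolute value. They are therefore
covered by at most $(25r^2/\delta)^r$ cubes of side $\delta/2$. It suffices to
show that different triples give vectors in different cubes.

Suppose that $v(x,y,y')$ and $v(\tilde x,\tilde y,\tilde y')$ lie in the same
cube. Their difference is a balanced sum with at most $4r^2+2$ terms of each sign.
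Its value $(x-\tilde x)Y+(y-\tilde y)$ must vanish, so $x=\tilde x$ and
$y=\tilde y$. With $b=g(y')-g(\tilde y')$, it follows that
$\|cb\|_\infty\le\delta/2$. By \eqref{eq.step},
\[
  |u_ib_i|\le4/X+2|c_ib_i|\le2\delta\qquad\text{for all }i .
\]
But $ub$ is a balanced sum of value $y'-\tilde y'$. Hence $y'=\tilde y'$.
\end{proof}

For $\delta=2^{-\tau}$, fixed $\theta>1$, and $X=Y=2^{\lceil\theta\tau\rceil}$,
the theorem gives $r\ge3\theta$ for all large $\tau$, under its assumption on $k$.
Karatsuba's scheme shows that this is sharp in the limit $\theta\to1$.

\section{Comparison with the state-of-the-art}\label{s:comparison}

\subsection{Bounds for exact products}

Berthomieu, Graillat, Lesnoff, and Mary~\cite{bglm26} count the products used by
the multiword and multimodular approaches, and determine when each is preferable.
Their comparison prompted the present work. It concerns those two families and
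gives no lower bound for other schemes.

The closest lower bounds that we know of are due to Mazumder, Calotoiu, and
Hoefler~\cite{mch26}. They consider exact products of words from a finite set of
integers, and they certify optimal counts for several low precision formats. For
an interval of about $2^{\tau/2}$ integers, their counting arguments give about
$4\theta$ products within their family of CRT schemes, and about $2\theta$ for
entrywise encodings with arbitrary decoders. The first of these bounds uses two
facts: a word holds only $\tau/2$ bits, and every residue modulo the product of
the moduli must be encoded. Neither holds in our model, where words are real
numbers and only $0,\ldots,X$ and $0,\ldots,Y$ are encoded.
Theorem~\ref{thm.main} obtains the constant $4$ without them.
Theorem~\ref{thm.general} raises the second constant from $2$ to $3$ for large
$\tau$ and $k$, and allows inexact products. For very small formats, the bounds
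of~\cite{mch26} are the informative ones.

\subsection{Link with floating-point convolution}

Consider $\ell$-bit integers multiplied by a floating-point
convolution~\cite{brzi10}. The length of the convolution times its precision is
about $4\ell$. Crandall and Fagin~\cite{crfa94} reduce this to about $2\ell$ for
products modulo $2^\ell-1$, using irrational weights. Harvey~\cite{harv17} reduces
it to about $3\ell$ for the low or the high half of the product. These algorithms
round to a lattice and recombine, which motivates Definition~\ref{def.sep}. They
compute only part of the product. Theorem~\ref{thm.main} shows that, in our model
of real matrix products, the full product admits no comparable saving.

\subsection{Link with additive combinatorics}

Multiplying two polynomials with $u$ coefficients requires $2u-1$ bilinear
multiplications~\cite{bcs97}. The linear analogues of Kneser's theorem, due to
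Hou, Leung, and Xiang~\cite{hlx02} and to Mirandola and Z\'emor~\cite{mize15},
extend this type of dimension count. They show that a product of two subspaces can
have unusually small dimension only if a nontrivial algebra preserves it. Our use
of a preserving algebra is inspired by these results. Dimensions alone do not
suffice here, because we must bound the precision and the words are unrestricted.
The additional ingredients are the use of carries, the case analysis on $\Theta$,
and the covolume estimates of Lemmas~\ref{lem.algebraic} and~\ref{lem.cancel}.

We claim no novelty for the upper bound. Algorithm~\ref{alg.hybrid} combines
standard ideas, and Toom--Cook multiplication~\cite{brzi10} already attains the
leading term of \eqref{eq.intro} for odd $r$ and $X=Y$.

\section{Conclusion}\label{s:concl}

We have determined, to leading order in the precision, the largest coefficients
that a separated entrywise scheme can multiply with $r$ floating-point matrix
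products. When both operands have at least $\tau/2$ bits, their bitsizes can add
up to $(r+1)\tau/2$ and no more. This holds for arbitrary real words and inexact
products. The factor of two relative to polynomial multiplication is taken up by
the representations of zero that carries create.

Two questions remain open. First, for entrywise schemes that are not separated, we
have only placed the optimal constant between $3$ and $4$. Second, our bounds do
not apply to encodings that mix several coefficients of a matrix. Any method that
improves on the constant $4$ must use at least one of these two freedoms.

\end{document}
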